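# Optimal Committees for 2-Euclidean Preferences without an Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

An election is 2-Euclidean if its $n$ voters and $m$ candidates can be placed in the plane so that every voter ranks the candidates by increasing distance. Recognizing such elections is $\exists\mathbb R$-complete, and their embeddings may need exponentially many bits. We show that the geometry can be exploited without being found. Given only the rankings of an election that is promised to be 2-Euclidean, we compute an optimal Chamberlin–Courant committee of size $k$ in time $m^{O(\sqrt k)}$ times a polynomial in the input size. This holds for every misrepresentation function consistent with the rankings. Under the Exponential Time Hypothesis the exponent is optimal up to a constant factor, even for Borda misrepresentation and even when an embedding is supplied. Under the same promise, our method solves Plurality control by adding or deleting candidates in time $(n+m)^{O(\sqrt m)}$. The main tool is a linear space over $\mathbb F_2$, built from controversial pairs of voters, which reveals enough about the plane to support divide and conquer.

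## 1 Introduction

Algorithms for restricted preference domains usually have two steps. They recover the structure behind the votes, and then run a dynamic program along it. The rule of Chamberlin and Courant [4], which elects the $k$ candidates that represent the voters best, is a standard example. On unrestricted elections it contains Hitting Set, so the Exponential Time Hypothesis (ETH) excludes running time $f(k)(n+m)^{o(k)}$ [6]. On single-peaked and on single-crossing elections it is computable in polynomial time [3, 20]. See [9] for many similar results.

In the plane the first step fails. Peters [18] proved that recognizing 2-Euclidean elections is $\exists\mathbb R$-complete, and that every rational embedding of such an election may have exponential size. Practical methods classify most benchmark instances [8, 11], but do not guarantee an answer.

The benefit of two-dimensionality has also been unclear. Kemeny aggregation remains NP-hard [10], as do several committee rules [12, 21]. Dvořák, Pokorný, Knop and Slávik [8] remark that, despite much effort, they know of no direct algorithmic advantage of profiles of dimension above one.

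We prove such an advantage for the Chamberlin–Courant rule and determine its extent. Our algorithm skips the first step entirely.

### 1.1 Related Work

When coordinates are given, exponents of order $\sqrt k$ are known for planar facility location. Marx and Pilipczuk [15] guess a short separator of the Voronoi diagram of an optimal solution and recurse on both sides. Cohen-Addad, de Mesmay, Rotenberg and Roytman [5] obtain matching bounds of this form for planar $k$-median with penalties. They also show that, under ETH, the gain disappears in dimension three. We take the idea of separating the unknown solution from these works. Their algorithms use the given geometry to decide on which side of the separator each client lies, and this is the information that we lack. The Kemeny algorithm of Hamm, Lackner and Rapberger [13], which optimizes over embeddable rankings, also starts from an embedding.

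Algorithms that need no geometric representation are known for some intersection graphs [2, 19]. Local search gives approximation schemes of this kind for geometric hitting set [17]. We are not aware of an earlier exact algorithm with exponent $o(k)$ for our problem that uses the rankings alone.

Controversial sets of voters were introduced in [8] to refute 2-Euclideanness. We combine them with counting crossings modulo two, as in the algebraic theory of planarity of van Kampen, Hanani and Tutte (see [22]).

### 1.2 Our contribution

Let $|I|$ denote the input size.

**Theorem 1.** *There is a deterministic algorithm that, given an election, a misrepresentation function consistent with its rankings, and $k\le m$, outputs a committee of size $k$ in time $m^{O(\sqrt k)}|I|^{O(1)}$. If the election is 2-Euclidean, the committee minimizes total misrepresentation. The same holds for maximum misrepresentation.*

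In particular, the time is at most $2^{O(\sqrt m\log m)}|I|^{O(1)}$ for every $k$. Knowing an embedding does not improve the order of the exponent.

**Theorem 2.** *Assuming ETH, there is no computable $f$ for which total Borda misrepresentation can be minimized on 2-Euclidean elections in time $f(k)|I|^{o(\sqrt k)}$, even if an embedding is part of the input.*

The decomposition behind Theorem 1 exists for every set of candidates, optimal or not. It therefore also applies to the candidate control problems of Bartholdi, Tovey and Trick [1], for which exhaustive search examines up to $2^m$ sets.

**Theorem 3.** *Given only the rankings of a 2-Euclidean election, constructive Plurality control by adding candidates, or by deleting candidates, can be solved in time $(n+m)^{O(\sqrt m)}$. Here the election includes the candidates available for addition.*

The idea is as follows. After a few members of an optimal committee have been guessed, the voters served by the other members fall into small independent *clusters*. We must sort the voters into clusters without knowing these other members. A voter's ranking identifies the nearest guessed candidate $s$, but many clusters may share $s$. The cyclic order of the voters around $s$ would tell them apart, and the rankings do not determine it. We compute by Gaussian elimination a collection of facts about this order that hold in *every* embedding. These facts suffice to separate the clusters with few further guesses.

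### 1.3 Paper Organization

Section 2 fixes notation. Section 3 develops the linear algebra, and Section 4 describes the algorithm. Section 5 proves the decomposition theorem, from which Section 6 derives Theorems 1 and 3. Section 7 proves Theorem 2. Section 8 lists open questions.

## 2 Preliminaries

We write $[j]=\{1,\dots,j\}$. An *election* $(C,V)$ has $m$ candidates and $n$ voters, and each voter $v$ has a strict linear order $\succ_v$ on $C$. Different voters may have the same order. We denote the position of $c$ in this order by $\operatorname{pos}_v(c)\in[m]$, and the best member of a nonempty $W\subseteq C$ by $\operatorname{top}_v(W)$. The election is *2-Euclidean* if $C\cup V$ can be embedded in $\mathbb R^2$ so that $a\succ_v b$ exactly when $v$ is closer to $a$ than to $b$.

A *misrepresentation function* $\mu\colon V\times C\to\mathbb N$ is *consistent* if $a\succ_v b$ implies $\mu(v,a)\le\mu(v,b)$. The *Borda* function is $\mu(v,c)=\operatorname{pos}_v(c)$. For $U\subseteq V$ put
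$$\operatorname{cost}(U,W)=\sum_{v\in U}\mu(v,\operatorname{top}_v(W)).$$
The Chamberlin–Courant rule minimizes $\operatorname{cost}(V,W)$ subject to $|W|=k$. Enlarging $W$ never increases the cost.

### 2.1 Nice embeddings

Call an embedding *nice* if its points are distinct and no three are collinear. The defining inequalities are strict, so a small perturbation makes any embedding nice. In Sections 3–6 we fix a nice embedding and identify voters and candidates with their points. **The embedding is used only in proofs.** Let $H_{a,b}$ be the open half-plane of points closer to $a$ than to $b$.

### 2.2 Planar tools

We use two classical results.

* **Planar separators [14].** A planar graph with $x$ vertices and nonnegative vertex weights has a set of $O(\sqrt x)$ vertices whose removal leaves only components of at most half the total weight.
* **Davenport–Schinzel sequences [7].** A sequence over $g\ge1$ symbols with no two equal neighbors and no subsequence $x,y,x,y$ with $x\neq y$ has length at most $2g-1$.

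The *Delaunay graph* of $X\subseteq C$ joins two points if their Voronoi cells share an edge. It is planar, and it has the following well-known property.

**Observation 4.** *Every prefix of a vote restricted to $X$ induces a connected subgraph of the Delaunay graph of $X$.*

*Proof.* The open Voronoi cell of $c$ is the intersection of the half-planes $H_{c,c'}$ over the neighbors $c'$ of $c$. Hence, if $c\ne\operatorname{top}_v(X)$, then $v$ prefers some neighbor of $c$ to $c$. Apply induction on the length of the prefix. ∎

## 3 Controversial Edges

Fix a candidate $s$. Let $\Gamma_s$ be the graph on $C\cup V\cup\{\infty\}$ in which every pair except $s\infty$ is an edge. Draw it on the sphere $\mathbb R^2\cup\{\infty\}$ as follows. An edge between two finite points is a segment. The edge $p\infty$ is the ray that starts at $p$ and points directly away from $s$.

By niceness, no edge contains a vertex in its interior, and adjacent edges meet only in their common end. Two vertex-disjoint edges either are disjoint or cross exactly once.

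We attribute some preferences to the vertices that are not voters. A candidate $c$ prefers $c$ to every other candidate. The vertex $\infty$ prefers every other candidate to $s$. These vertices have no further preferences.

**Definition 5.** Two edges $e,f$ of $\Gamma_s$ form a *controversial pair* if there are candidates $a\neq b$ such that both ends of $e$ prefer $a$ to $b$ and both ends of $f$ prefer $b$ to $a$.

When all four ends are voters, this says that the ends of $e$ are a controversial set, in the sense of [8], within those four voters.

**Observation 6.** *The edges of a controversial pair are disjoint in the drawing.*

*Proof.* They have no common vertex. It suffices to show that the finite points of $e$ lie in $H_{a,b}$, since the argument for $f$ and $H_{b,a}$ is symmetric. For a segment this follows from convexity. If $e=p\infty$, then $b=s$. As $p\in H_{a,s}$ and $s\notin H_{a,s}$, the ray from $p$ away from $s$ stays in $H_{a,s}$. ∎

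Consider the vector space over $\mathbb F_2$ whose basis consists of the unordered pairs of vertex-disjoint edges of $\Gamma_s$. For edge sets $E,F$, let $E\times F$ be the sum of $\{e,f\}$ over all vertex-disjoint $e\in E$ and $f\in F$. This product is bilinear when edge sets are added modulo two. Write $\Delta(p,p',p'')$ for the edge set of a triangle.

Let $\mathcal N_s$ be the subspace spanned by

1. all controversial pairs, and
2. all products $\Delta\times\Delta'$ of two vertex-disjoint triangles of $\Gamma_s$.

**Definition 7.** For distinct voters $y,y'$ and voters $u,x\notin\{y,y'\}$, write $u\sim_{s,y,y'}x$ if $u=x$ or
$$\Delta(s,u,x)\times\Delta(s,y,y')\in\mathcal N_s .$$

The space $\mathcal N_s$ has polynomially many generators, which depend only on the rankings. Thus Gaussian elimination computes all these relations in polynomial time.

**Lemma 8.** *The relation $\sim_{s,y,y'}$ has the following properties.*

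1. *It is an equivalence relation on $V\setminus\{y,y'\}$.*
2. *If $u\sim_{s,y,y'}x$, then $u$ and $x$ lie in the same one of the two open sectors bounded by the rays from $s$ through $y$ and through $y'$.*
3. *Let $Z,Z'$ be cycles of $\Gamma_s$ whose only common vertex is $s$. Let the neighbors of $s$ be the voters $u,x$ on $Z$ and the voters $y,y'$ on $Z'$. If all vertex-disjoint $e\in Z$, $f\in Z'$ form controversial pairs, then $u\sim_{s,y,y'}x$.*

*Proof.* (1) Only transitivity needs an argument. For distinct $u,x,z$ we have
$$\Delta(s,u,x)+\Delta(s,x,z)+\Delta(s,u,z)=\Delta(u,x,z),$$
and the last triangle is vertex-disjoint from $\Delta(s,y,y')$. Now use bilinearity.

(2) Assume $u\ne x$. Let $\operatorname{cr}$ be the linear functional that takes value one exactly on those basis pairs that cross. It vanishes on controversial pairs by Observation 6. It vanishes on products of vertex-disjoint triangles by the Jordan curve theorem. Hence it vanishes on $\mathcal N_s$.

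Choose points $u_0,x_0$ very close to $s$ on the segments $su,sx$. The number of crossings of the path $u_0uxx_0$ with the boundary of the triangle $syy'$ has parity
$$\operatorname{cr}\bigl(\Delta(s,u,x)\times\Delta(s,y,y')\bigr)=0.$$
So $u_0$ and $x_0$ are both inside this triangle or both outside. Near $s$, the inside and the outside coincide with the two sectors.

(3) By assumption $Z\times Z'\in\mathcal N_s$. Let the vertices of $Z$ be $s,p_1,\dots,p_r$ in this order, with $p_1=u$ and $p_r=x$. Then
$$Z=\Delta(s,u,x)+\sum_{i=2}^{r-1}\Delta(p_1,p_i,p_{i+1}).$$
Expand $Z'$ likewise. Every term of the resulting expansion of $Z\times Z'$ is a product of vertex-disjoint triangles, except for $\Delta(s,u,x)\times\Delta(s,y,y')$. Hence this term lies in $\mathcal N_s$ too. ∎

An algorithm can use part (3) without knowing the cycles. In our application they will depend on the unknown optimal committee.

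## 4 Splitting the Electorate

A subproblem consists of a set $U\subseteq V$ and a nonempty set $Q\subseteq C$ of candidates already elected. We write $q(v)=\operatorname{top}_v(Q)$.

### 4.1 The rules

There are three branching rules, each with a *price*.

**Rule 1 (election; price 1).** Choose $c\in C\setminus Q$ and add it to $Q$.

**Rule 2 (anchor split; price $\ell+1$).** Choose $\ell\ge0$ distinct voters of $U$, called *anchors*, and give each a label from $[\ell]$. We say that an anchor $y$ is *at* $q(y)$. A non-anchor $u\in U$ with $q(u)=s$ *accepts* label $i$ if

* some anchor at $s$ has label $i$, and
* $u\sim_{s,y,y'}x$ for every anchor $x$ at $s$ with label $i$, and all distinct anchors $y,y'$ at $s$ that share a label other than $i$.

Create one part for each label and one for each member of $Q$. An anchor goes to the part of its label. Any other $u\in U$ goes to the part of the least label it accepts, or to the part of $q(u)$ if it accepts none. Discard empty parts.

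**Rule 3 (cycle split; price 1).** Choose $s\in C$ and a cycle $Z$ of $\Gamma_s$ of length at most six. Join $u,v\in U$ if $uv$ forms a controversial pair with every edge of $Z$. Split $U$ into the connected components of the resulting graph.

### 4.2 The algorithm

The procedure $\operatorname{Solve}(U,Q,L)$ returns sets $W_0,\dots,W_k$ with $|W_j|\le j$. For each $j$ it returns a set $W$ minimizing $\operatorname{cost}(U,Q\cup W)$ among the following proposals.

* Propose $\emptyset$.
* If $L,j\ge1$, try every application of Rule 1. Call $\operatorname{Solve}(U,Q\cup\{c\},L-1)$ and propose its set with index $j-1$ together with $c$.
* Try every split $U_1,\dots,U_t$ of price $p\le L$. Call $\operatorname{Solve}(U_i,Q,L-p)$ for each $i$, obtaining sets $W_{i,0},\dots,W_{i,k}$. By the knapsack dynamic program, find $j_1+\dots+j_t\le j$ minimizing $\sum_i\operatorname{cost}(U_i,Q\cup W_{i,j_i})$. Propose $\bigcup_iW_{i,j_i}$.

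There are $(n+m)^{O(p)}$ rule applications of price $p\geq 1$, and each makes at most $n$ calls. The running time is therefore
$$(n+m)^{O(L)}|I|^{O(1)}.\tag{1}$$

### 4.3 Following a fixed committee

A *state* is a triple $(U,Q,R)$ with $R\subseteq C\setminus Q$. Think of $R$ as the members still to be elected, which the algorithm does not know. For $v\in U$ put
$$P(v)=\{a\in R: a\succ_v q(v)\}.$$
A voter is *active* if $P(v)\neq\emptyset$. Distinct voters $u,v$ are *linked* if $P(u)\cap P(v)\ne\emptyset$. The connected components of the active voters under this relation are the *clusters*. For a cluster $K$ let
$$R(K)=\bigcup_{v\in K}P(v),\qquad A(K)=\{q(v):v\in K\}.$$
We call $|R(K)|$ the *size* of $K$ and the members of $A(K)$ its *attachments*. The sets $R(K)$ are nonempty and pairwise disjoint.

Two kinds of steps are *faithful*.

* Electing $c\in R$. This leads to the state $(U,Q\cup\{c\},R\setminus\{c\})$.
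* A split $U_1,\dots,U_t$ that keeps every cluster within one part. This leads to the states $(U_i,Q,R_i)$, where $R_i$ is the union of the sets $R(K)$ with $K\subseteq U_i$. Members of $R$ that lie in no $R(K)$ are added to $R_1$.

A faithful split changes no set $P(v)$, so it merely distributes the clusters among the parts.

A state has *depth at most $L$*, where $L\ge0$, if it has no cluster, or if some faithful step of price $p\le L$ leads only to states of depth at most $L-p$.

**Lemma 9.** *If $(U,Q,R)$ has depth at most $L$ and $|R|\le k$, then the set $W_{|R|}$ returned by $\operatorname{Solve}(U,Q,L)$ satisfies*
$$\operatorname{cost}(U,Q\cup W_{|R|})\le\operatorname{cost}(U,Q\cup R).$$

*Proof.* We use induction on $L$. If there is no cluster, the proposal $\emptyset$ suffices. For an election step the claim follows directly from the induction hypothesis. For a faithful split we have $\sum_i|R_i|=|R|$ and
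$$\operatorname{cost}(U,Q\cup R)=\sum_i\operatorname{cost}(U_i,Q\cup R_i).$$
By induction, the choice $j_i=|R_i|$ gives a knapsack value at most this sum. Taking the union of the selected sets does not increase the cost of any voter. ∎

## 5 Bounding the Depth

Our goal is to show that every state with $|Q|=1$ has depth $O(\sqrt{|R|})$. We say that a state *reduces at price $p$* to certain states if they are the leaves of a tree of faithful steps with total price at most $p$ along every branch.

### 5.1 Properties of clusters

A cluster with exactly one attachment is *pendant*. A state is a *star with center $s$* if all its clusters have $A(K)=\{s\}$.

The *edges of a cluster* $K$ are

* the *links* $uv$, for linked $u,v\in K$;
* the *spokes* $v\,q(v)$, for $v\in K$;
* the *rays* $v\infty$, for $v\in K$, provided that the state is a star.

Links and spokes are edges of every $\Gamma_s$. Whenever rays are involved, we work in $\Gamma_s$ for the center $s$ of the star.

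**Lemma 10.** *Any two vertex-disjoint edges of distinct clusters form a controversial pair. Consequently, the drawings of distinct clusters meet only in $Q\cup\{\infty\}$.*

*Proof.* If $a\in R(K)$ and $w\in U\setminus K$, then $q(w)\succ_w a$. We use this in each of four cases.

*Links $uu'$ and $ww'$.* Take $a\in P(u)\cap P(u')$ and $b\in P(w)\cap P(w')$. Then $a\succ_u q(u)\succ_u b$, and the same holds for $u'$. Symmetrically, $w$ and $w'$ prefer $b$ to $a$.

*A link $uu'$ and a spoke $wt$.* Take $a\in P(u)\cap P(u')$. The voters $u,u'$ prefer $a$ to all of $Q$, and so to $t$. Both $w$ and $t$ prefer $t$ to $a$.

*Spokes $ut$ and $wt'$.* Here $t\ne t'$, and these two candidates witness the claim.

*A ray $u\infty$ and a link or a spoke.* Take $a\in P(u)$. Both $u$ and $\infty$ prefer $a$ to the center $s$. Both ends of the other edge prefer $s$ to $a$.

Two rays are never vertex-disjoint, so the first claim is proved. The second follows from Observation 6, because adjacent edges meet only in their common end. ∎

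**Corollary 11.** *The bipartite graph that joins each cluster to its attachments is planar.*

*Proof.* Draw all links and spokes and turn each crossing into a vertex. After $Q$ is removed, the clusters give disjoint connected subgraphs of this plane graph. Contracting them yields the required graph as a minor. ∎

### 5.2 Separating clusters

A *grouping* $\mathcal G$ is a family of disjoint nonempty sets of clusters, called *groups*, with the following properties.

1. Every cluster that belongs to no group is pendant.
2. Every group with more than one cluster has a pair of *poles*. Either all its clusters have the same two attachments, which are its poles, or the state is a star with center $s$ and the poles are $s,\infty$.
3. Distinct groups with more than one cluster have distinct pairs of poles.

For a group $G$ let $A(G)$ be the common attachment set of its clusters.

**Lemma 12.** *For every grouping $\mathcal G$ there is a faithful anchor split of price at most $1+4\sum_{G\in\mathcal G}|A(G)|$ that keeps each group within one part and puts distinct groups into distinct parts.*

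*Proof.* Fix $s\in Q$. For the moment, regard each ungrouped cluster as a group of its own. Let $G_s$ be the set of voters $v$ in the clusters of $G$ that have $q(v)=s$. We claim that for distinct groups $G,G'$,
$$u\sim_{s,y,y'}x\qquad\text{for all }u,x\in G_s\text{ and all distinct }y,y'\in G'_s.\tag{2}$$

Assume $u\ne x$. If $u$ and $x$ lie in the same cluster, join them by a path of links. Otherwise $G$ has poles $s,t$. The clusters of $u$ and $x$ both have an edge to $t$, so we can join $u$ to $x$ by a path that consists of links and two edges at $t$. In either case, close the path to a cycle with the spokes $su$ and $sx$.

Construct a cycle for $y,y'$ in the same way. By property 3, the two cycles share only the vertex $s$. Now (2) follows from Lemmas 10 and 8(3).

Next, list the voters of $\bigcup_{G\in\mathcal G}G_s$ in their cyclic order around $s$. Suppose that $g_s$ groups occur. If $g_s=0$, we choose no anchor at $s$. If $g_s=1$, we choose one listed voter. If $g_s\ge2$, we divide the list into maximal runs of voters from one group and choose the first and the last voter of each run. Every anchor is labeled by its group.

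By (2) and Lemma 8(2), no four listed voters alternate between two groups. Cutting the list at a run boundary and applying the Davenport–Schinzel bound shows that there are fewer than $2g_s$ runs. The total number of anchors is thus at most $4\sum_s g_s=4\sum_G|A(G)|$.

Let $u\in G_s$ be a non-anchor, where $G\in\mathcal G$. By (2), it accepts the label $G$. Suppose that an anchor $x$ at $s$ has a label $G'\ne G$. The voter $u$ lies strictly between the ends $y,y'$ of its run, while $x$ lies in the other sector determined by $y,y'$. By Lemma 8(2), $u$ does not accept $G'$. Hence all voters of $G$ go to the part labeled $G$.

Finally, let $K$ be an ungrouped cluster with attachment $s$. By (2), its voters are equivalent under $\sim_{s,y,y'}$ for all equally labeled anchors $y\neq y'$ at $s$. By transitivity they accept the same labels, so they go to the same part. ∎

The lemma gives no control over where an ungrouped cluster goes. We shall only need that it stays intact.

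The *standard grouping* has one group for each cluster with at least three attachments. It also has one group for each pair that occurs as an attachment set, consisting of all clusters attached to exactly that pair.

**Observation 13.** *If the non-pendant clusters have $a$ attachments in total, then the standard grouping satisfies $\sum_G|A(G)|\le12a$.*

*Proof.* Suppose that $h$ clusters have at least three attachments, with $e$ incidences altogether. Corollary 11 and Euler's formula give $3h\le e\le2(h+a)$, so $e\le6a$. The two-element attachment sets are the edges of a simple planar graph on $a$ vertices. There are at most $3a$ of them, and they contribute at most $6a$. ∎

### 5.3 Separating parallel clusters

Many clusters can have the same one or two attachments. We separate them by repeated halving.

**Lemma 14.** *Suppose that one of the following holds.*

* *(a) All non-pendant clusters have attachment set $\{s,t\}$, and $\mathcal B$ is the set of these clusters.*
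* *(b) The state is a star with center $s$, and $\mathcal B$ is the set of all clusters.*

*Then the state reduces at price $O(\log(|\mathcal B|+1))$, using only splits, to states that contain at most one member of $\mathcal B$ each.*

*Proof.* Let $p=|\mathcal B|\ge2$, and put $t=\infty$ in case (b). Each $K\in\mathcal B$ has an $s$–$t$ path $\pi_K$ of at most three of its edges. In case (a), connectivity gives linked voters $v,w\in K$ with $q(v)=s$ and $q(w)=t$, and we take $svwt$. This is a simple arc, because $sv\subseteq H_{s,t}$ and $wt\subseteq H_{t,s}$. In case (b), we take $sv\infty$ for any $v\in K$.

By Lemma 10 these arcs meet only in $s$ and $t$. They divide the sphere into $p$ cyclically arranged discs. We can therefore choose $K\ne K'$ so that each side of the simple closed curve $Z=\pi_K\cup\pi_{K'}$ contains the interiors of at most $p/2$ other arcs.

Apply Lemma 12 to the groups $\{K\}$, $\{K'\}$ and $\mathcal B\setminus\{K,K'\}$, omitting the last if it is empty. The price is at most $25$. In the part containing the third group, apply Rule 3 with $s$ and $Z$.

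Every cluster in that part, pendant or not, differs from $K$ and $K'$. By Lemma 10 its links form controversial pairs with all edges of $Z$, so the cycle split is faithful. By Observation 6, each new part lies on one side of $Z$. Hence it contains at most $p/2$ members of $\mathcal B$.

Every resulting state again satisfies (a) or (b), respectively, and has at most $p/2$ members of $\mathcal B$. We repeat the argument. ∎

### 5.4 Reducing the size of a cluster

**Lemma 15.** *There is an absolute constant $\beta\geq 1$ with the following property. For a cluster $K$ of size $r$ with $a$ attachments, there is $S\subseteq R(K)$ with $|S|\le\beta\sqrt{r+a}$ such that, after $S$ is elected,*

1. *the other clusters are unchanged, and*
2. *the voters of $K$ that remain active form clusters of size at most $r/2$, each with at most $a/2+\beta\sqrt{r+a}$ attachments, all of which lie in $A(K)\cup S$.*

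*Proof.* Let $D$ be the Delaunay graph of $X=R(K)\cup A(K)$. Two applications of the separator theorem give $S^+\subseteq X$ with $|S^+|\le\beta\sqrt{r+a}$ such that each component of $D-S^+$ contains at most half of $R(K)$ and at most half of $A(K)$. Put $S=S^+\cap R(K)$.

No voter $v\in U\setminus K$ prefers a member of $S$ to $q(v)$. This proves (1).

Let $v\in K$ remain active, and let $q'(v),P'(v)$ be its new values. Then $q'(v)\in A(K)\cup S$, and $P'(v)$ consists exactly of the members of $X$ that $v$ prefers to $q'(v)$. By Observation 4, both $P'(v)$ and $P'(v)\cup\{q'(v)\}$ are connected in $D$. Moreover, $P'(v)$ avoids $S^+$.

For a new cluster $K'$, it follows that $R(K')$ lies in a single component $Y$ of $D-S^+$. Each attachment of $K'$ lies in $S^+$ or in $Y\cap A(K)$. This proves (2). ∎

### 5.5 The decomposition theorem

**Theorem 16.** *In a 2-Euclidean election, every state $(U,\{s\},R)$ has depth $O(\sqrt{|R|})$, with an absolute implied constant.*

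*Proof.* Let $B(r)$ be the least bound on the depth of all states that have either no cluster or a single cluster, which is pendant and of size at most $r$. Thus $B(0)=0$. We show that for $r\geq 1$,
$$B(r)\le B(\lfloor r/2\rfloor)+O(\sqrt r).\tag{3}$$

Start with such a state and call its cluster $K_0$. We proceed in rounds. At the start of round $i$ there is a *current* cluster $K_i$, of size $r_i\le r/2^i$ and with $a_i$ attachments. All other clusters are pendant and have size at most $r/2$. A round has three steps.

1. Elect the set $S$ that Lemma 15 gives for $K_i$. The price is at most $\beta\sqrt{r_i+a_i}$.
2. Apply Lemma 12 to the standard grouping. All non-pendant clusters have their attachments in $A(K_i)\cup S$. By Observation 13, the price is at most $1+48(a_i+|S|)$.
3. In each part containing a group of several clusters, apply Lemma 14(a). Such a group has at most $r_i$ clusters, so the price is $O(\log(r_i+1))$.

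The round has price $O(\sqrt{r_i}+a_i)$. Every resulting state has at most one non-pendant cluster. If it has one, this cluster has size at most $r_i/2$ and becomes $K_{i+1}$. Otherwise the rounds stop on this branch.

Fix a branch. Since the sizes halve, it is finite and $\sum_i\sqrt{r_i}=O(\sqrt r)$. We have $a_0=1$. Using $\beta\sqrt{a_i}\le a_i/4+\beta^2$ and $r_i\ge1$, we get
$$a_{i+1}\le\frac{a_i}2+\beta\sqrt{r_i+a_i}\le\frac34a_i+(\beta+\beta^2)\sqrt{r_i}.$$
Summing gives $\sum_ia_i=O(\sqrt r)$. Hence all rounds on the branch together have price $O(\sqrt r)$.

When the rounds stop, there are at most $r$ clusters, all pendant and of size at most $r/2$. The anchor split with no anchors sorts the voters by $q(v)$. It is faithful and produces stars. By Lemma 14(b), these reduce at price $O(\log(r+1))$ to states with at most one cluster. This proves (3), and so $B(r)=O(\sqrt r)$.

Finally, $(U,\{s\},R)$ is a star with at most $|R|$ clusters. By Lemma 14(b), its depth is at most $O(\log(|R|+1))+B(|R|)$. ∎

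## 6 Committees and Control

*Proof of Theorem 1.* Merge voters with equal rankings by adding their misrepresentation functions. The $\binom m2$ bisectors of an embedding create at most $m^4$ regions. If more than $m^4$ voters remain, the election is therefore not 2-Euclidean, and we output any committee.

Otherwise, let $L=O(\sqrt k)$ be the bound of Theorem 16 for $|R|=k-1$. Run $\operatorname{Solve}(V,\{s\},L)$ for every $s\in C$. Take the best of the sets $\{s\}\cup W_{k-1}$ and extend it to size $k$ if necessary. By (1), the time is $m^{O(\sqrt k)}|I|^{O(1)}$.

Suppose that the election is 2-Euclidean. Let $W^*$ be optimal and let $s\in W^*$. By Theorem 16, the state $(V,\{s\},W^*\setminus\{s\})$ has depth at most $L$. By Lemma 9, the output is optimal.

To minimize maximum misrepresentation, try each value $\theta$ of $\mu$. Apply the algorithm to the consistent function that equals one where $\mu>\theta$ and zero elsewhere. Return a committee of cost zero for the least $\theta$ for which one is found. ∎

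In constructive Plurality control, a given candidate $p$ is to be ranked first by more voters than any other participating candidate. This is to be achieved by adding, or by deleting, as few candidates as possible.

*Proof of Theorem 3.* We give the candidates integer weights and find a lightest set $W\ni p$ in which $p$ wins. For deletion, all weights are $-1$. For addition, the registered candidates have weight $-m$ and the others have weight $1$. A lightest winning set then contains all registered candidates if any winning set does.

Try every value $\tau\in[n]$ for the score of $p$. We use the recursion of Section 4 with an additional argument, a pool $D\subseteq C\setminus Q$. For $R\subseteq D$, let each $v\in U$ vote for $\operatorname{top}_v(Q\cup R)$. Call $R$ *admissible* if each of its members receives fewer than $\tau$ votes. Its *tally* is the vector of the numbers of votes received by the members of $Q$. A *supporter* of $c\in D$ is a voter $v\in U$ with $c\succ_v q(v)$.

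For each tally, a call returns the lightest admissible set among the following proposals.

* Propose the set of all candidates in $D$ that have negative weight and no supporter.
* For Rule 1 with $c\in D$, recurse with the pool $D\setminus\{c\}$. Add $c$ to each returned set under which $c$ receives fewer than $\tau$ votes.
* For a split, give $U_i$ the pool $D_i$ of those candidates in $D$ whose nonempty set of supporters lies in $U_i$. Add the candidates of $D$ without supporters to $D_1$. No voter in $U\setminus U_i$ can vote for a member of $D_i$. Hence unions of admissible sets from the parts are admissible, and their tallies and weights add. Combine the tables one part at a time.

Suppose that $R\subseteq D$ is admissible and that $(U,Q,R)$ has depth at most $L$. We claim that the call with budget $L$ returns a set with the tally of $R$ and no greater weight.

We use induction on $L$. If there is no cluster, no member of $R$ has a supporter, and the first proposal suffices. Electing $c\in R$ only moves the score of $c$ into the tally. For a faithful split, the supporters of any member of $R$ lie in one cluster. Hence $R_i=R\cap D_i$, and the induction hypothesis applies to every part.

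Start with $U=V$, $Q=\{p\}$, $D=C\setminus\{p\}$ and $L=O(\sqrt m)$, and read the entry with tally $\tau$. By Theorem 16, the best of these entries, together with $p$, is a lightest winning set. Every call has $|Q|\le L+1$, so each table has at most $(n+1)^{L+1}$ entries. The total time is $(n+m)^{O(\sqrt m)}$. ∎

## 7 Limits of the Speedup

We reduce from Grid Tiling. An instance consists of nonempty sets $S_{i,j}\subseteq[\nu]^2$ for $i,j\in[\kappa]$, where $\nu\ge 2$. The task is to choose $(a_{i,j},b_{i,j})\in S_{i,j}$ so that $a_{i,j}=a_{i+1,j}$ and $b_{i,j}=b_{i,j+1}$ wherever these are defined. Under ETH, the problem has no $f(\kappa)\nu^{o(\kappa)}$-time algorithm [6, Chapter 14].

*Proof of Theorem 2.* By repeating entries, regard every $S_{i,j}$ as a list of $M=\nu^2$ pairs. Put $k=\kappa^2$.

**Candidates.** Each entry $(a,b)$ of $S_{i,j}$ becomes a candidate $c$ of *cell* $(i,j)$. We place it at $(i,j)+\varepsilon z_c$, where $z_c$ is within distance $1/10$ of $(a,b)$ and $\varepsilon>0$ is small. Within a cell, we require that the points $z_c$ are distinct and that no two distinct pairs span parallel or equal lines. Each new point has to avoid at most $M^3$ lines, so the points can be picked greedily from a rational grid of polynomial size.

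A committee is a *transversal* if it has exactly one member in each cell.

**Local voters.** Let $0<|w|<1/4$, and suppose that $w$ is perpendicular to no difference $z_c-z_{c'}$ of distinct candidates of cell $(i,j)$. For small $\varepsilon$, a voter at $(i,j)+w$ ranks this cell first, in decreasing order of $\langle w,z_c\rangle$. We use two kinds of pairs of such voters, in the manner of McGarvey [16].

A *neutral pair* uses $w$ and $-w$. The two positions of every candidate of the cell sum to $M+1$.

For a *transfer pair* for $c,c'$, take a short nonzero $w_0$ perpendicular to $z_c-z_{c'}$. Put $w_\pm=w_0\pm\delta(z_c-z_{c'})$ for small $\delta>0$. The orders of the cell given by $w_+$ and $w_-$ differ only by a swap of the consecutive candidates $c,c'$. The pair uses $w_+$ and $-w_-$. The positions sum to $M$ for $c$, to $M+2$ for $c'$, and to $M+1$ for the rest of the cell.

On transversals, transfer pairs can therefore contribute a constant plus any prescribed integer function of the chosen candidate that sums to zero over the cell.

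**Connectors.** For adjacent cells $(i,j),(i+1,j)$ and each $t\in[\nu-1]$, place a voter $v$ at
$$\bigl(i+\tfrac12+\varepsilon(t+\tfrac12),\ j\bigr).$$
Let $x_c$ be the first coordinate of $z_c$. The distance from $v$ to a candidate $c$ of these two cells is
$$\tfrac12\pm\varepsilon\bigl(t+\tfrac12-x_c\bigr)+O(\varepsilon^2\nu^2),$$
with the plus sign for the left cell. All other cells are farther away. The candidates at distance below $1/2$ are thus the left ones with $a>t$ and the right ones with $a\le t$. Let $\rho$ be their number, and put $\zeta(c)=\operatorname{pos}_v(c)-\rho-\frac12$.

If a transversal picks $c,c'$ from the two cells, then the cost of $v$ is
$$\rho+\tfrac12+\min\{\zeta(c),0\}+\min\{\zeta(c'),0\}+\operatorname{pen}.$$
Here $\operatorname{pen}=\min\{|\zeta(c)|,|\zeta(c')|\}>0$ if the two values of $\zeta$ have the same sign, and $\operatorname{pen}=0$ otherwise. The signs agree exactly when $t+\frac12$ lies between the $a$-values of $c$ and $c'$.

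Treat vertically adjacent cells symmetrically, using the $b$-values. Take $2M$ copies of every connector. The connectors' total cost for a transversal $W$ is then
$$\text{constant}+\sum_{c\in W}h(c)+\operatorname{Pen}(W).$$
Each $h(c)$ is a polynomially bounded integer multiple of $M$. The term $\operatorname{Pen}(W)$ is nonnegative, and it vanishes exactly when $W$ solves the tiling instance.

The mean $\bar h$ of $h$ over a cell is an integer. Add polynomially many transfer pairs that contribute $\bar h-h(c)$ plus a constant. Every transversal now costs a known constant plus $\operatorname{Pen}(W)$.

**Forcing a transversal.** Let $F$ be the number of voters so far times the number of candidates. Their total cost is always between $0$ and $F$. Add $F$ neutral pairs to every cell.

A neutral pair costs $M+1$ if its cell has one committee member. It costs at least $2(M+1)$ if the cell has none, and at least $2$ if the cell has several. A committee of size $k$ that is not a transversal has $e\ge1$ empty cells and at most $e$ cells with several members. Its cost on the neutral pairs exceeds that of a transversal by at least
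$$Fe\bigl((M+1)-(M-1)\bigr)\ge2F.$$
Hence every optimal committee is a transversal, and the optimum decides the tiling instance.

The polynomially many vectors $w$, and then $\varepsilon$, can be chosen rational with polynomially many bits. Ties and coincident voters are removed by small displacements of the voters. For connectors we do this before computing $h$, and all copies receive the same ranking. The reduction thus runs in polynomial time and also outputs an embedding. Since $\sqrt k=\kappa$, the theorem follows. ∎

## 8 Conclusion

On 2-Euclidean elections, the exponent for computing the Chamberlin–Courant rule drops from $k$ to $O(\sqrt k)$, and under ETH it drops no further. The rankings alone suffice to achieve this, although finding the geometry behind them is intractable. Our results are asymptotic. We have not optimized the constants, and we make no claim of practical efficiency.

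The algorithm relies on a promise. Can it be made robust in the sense of [19], so that on every input it either finds an optimal committee or correctly reports that the election is not 2-Euclidean? Does the bound extend to rules in which a voter is represented by several members of the committee?

Finally, our rules use complete rankings to identify the nearest elected candidate and the controversial pairs. It remains open whether the same running time is possible when only planar approval ballots are given.
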